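# Path Dependent Nonstationary Laws of Large Numbers: A Short Proof by Restarting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin showed that a projected recursive average of dependent observations tracks the projection of their moving conditional mean. We give a short proof from first principles. The steps are assumed predictable, with values in $[0,1]$ and a divergent sum. The step-weighted errors must have almost surely summable conditional moments of some order $p\in(1,2]$, and for tracking the drift of the mean must be negligible relative to the step. We restart the estimator at a late time on its noise-free trajectory and apply one first-passage estimate. No martingale convergence theorem or Lyapunov descent argument is needed. An example shows that, for random steps, bounded unconditional error moments and $p$-summable steps do not suffice.

**Contents.** 1 Introduction. 2 Nonstationary Laws of Large Numbers. 3 Applications. 4 Proofs.

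## 1 Introduction

In Monte Carlo optimization the function
$$F(x)=\int f(x,\theta)\,\mathbf P(x,d\theta)$$
is accessible only through simulation. A search procedure chooses a point $x^k$, draws $\theta^k$ from $\mathbf P(x^k,\cdot)$ and observes $\zeta^k=f(x^k,\theta^k)$. The conditional mean $z^k=F(x^k)$ depends on the path of the search and may have no limit. To follow it, Ermoliev and Norkin [4] use the estimator
$$\bar\zeta^{k+1}=\Pi_Z\big((1-\sigma_k)\bar\zeta^k+\sigma_k\zeta^k\big),\tag{1}$$
where $\Pi_Z$ is the projection on a closed convex set $Z$.

Under conditions on the steps and on the error moments, they prove that $\bar\zeta^k$ approaches the same recursion fed with $z^k$ in place of $\zeta^k$ [4, Theorem 2.1]. Their main result adds that $\bar\zeta^k-\Pi_Z(z^k)\to0$ a.s. if the means drift by $o(\sigma_k)$ [4, Theorem 2.2]. The proofs combine a Hölder estimate for the gradient of $\|z\|^{p}$, a stochastic version of Lyapunov's second method [4, Theorem 2.3], and the following consequence of Doob's convergence theorem, which we quote only for comparison.

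**Theorem 1.1** (Robbins and Siegmund [10]). *Let $V_k,W_k,G_k\ge0$ be finite random variables adapted to a filtration $\mathcal G_k$. If $\mathbf E\{V_{k+1}|\mathcal G_k\}\le V_k-W_k+G_k$ and $\sum_kG_k<\infty$ a.s., then a.s. $V_k$ converges and $\sum_kW_k<\infty$.*

A descent inequality followed by Theorem 1.1 is still the method used for noise with moments of order $1<p\le2$; see Nguyen et al. [8]. In the absence of a projection one can instead prove convergence of a martingale series and apply a Kronecker-type lemma, as Karandikar, Rao and Vidyasagar do [5]. That route relies on the linearity of the averaging.

The closest argument known to us is that of Neri, Pischke and Powell [7, Theorems 2.8 and 3.4], who replace Doob's theorem by Ville's maximal inequality. They compensate the error process to obtain a supermartingale. Then, for deterministic steps, they sum the descent inequality to find a late time at which the error is small in mean.

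The purpose of this paper is to dispense with both the convergence theorem and the search for such a time. We restart the estimator at time $N$ with error exactly zero. Since (1) is a contraction, the restart does not affect the limiting error on any path. It remains to bound the probability that the restarted error ever exceeds $\delta$, and Kolmogorov's first-passage argument does this directly, for random steps as well. Tracking then follows because $\Pi_Z(z^k)$ is a fixed point of the $k$-th noise-free step. Apart from two basic properties of projections, the only tools are the parallelogram law and the inequalities of Jensen and Chebyshev.

Section 2 states the results under a single moment condition. This condition covers [4, Theorem 2.1], and it covers [4, Theorem 2.2] with deterministic steps or with random steps and conditional moment bounds. If the latter theorem is read with arbitrary random steps and unconditional moment bounds, it is false (Remark 2.2). Section 3 contains two examples. The proofs are in Section 4, together with a short proof of [4, Theorem 2.3], which the laws of large numbers no longer require.

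## 2 Nonstationary Laws of Large Numbers

Fix a probability space with a filtration $\mathcal F_0\subseteq\mathcal F_1\subseteq\dots$ and a nonempty closed convex set $Z\subseteq R^n$. For $k\ge1$ let $\zeta^k$ be an integrable $\mathcal F_k$-measurable vector in $R^n$, and let $z^k=\mathbf E\{\zeta^k|\mathcal F_{k-1}\}$. The steps $\sigma_k$ are $\mathcal F_{k-1}$-measurable, and
$$0\le\sigma_k\le1,\qquad\sum_k\sigma_k=\infty\quad\text{a.s.}\tag{2}$$
Write $T_k(x,u)=\Pi_Z((1-\sigma_k)x+\sigma_ku)$. The estimator and its noise-free counterpart are
$$\bar\zeta^{k+1}=T_k(\bar\zeta^k,\zeta^k),\qquad\bar z^{k+1}=T_k(\bar z^k,z^k),\qquad\bar\zeta^1=\bar z^1=0.\tag{3}$$
Fix $p\in(1,2]$, denoted $1+\epsilon$ in [4], and put
$$h^k=\sigma_k(\zeta^k-z^k),\qquad g_k=\mathbf E\{\|h^k\|^p\,|\,\mathcal F_{k-1}\}.$$
Our moment condition is
$$\sum_kg_k<\infty\quad\text{a.s.}\tag{4}$$

**Theorem 2.1.** *Under (2)–(4), $\bar\zeta^k-\bar z^k\to0$ a.s. In particular, if (4) holds with $\sigma_k=1/k$, then $\frac1k\sum_{s=1}^k(\zeta^s-z^s)\to0$ a.s.*

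**Corollary 2.1.** *Assume (2)–(4). Let $Z^*\subseteq Z$ be a nonempty convex set, possibly depending on $\omega$, such that $\operatorname{dist}(z^k,Z^*)\to0$ a.s. Then $\operatorname{dist}(\bar\zeta^k,Z^*)\to0$ a.s. In particular, if $z^k\to z^*\in Z$ a.s., then $\bar\zeta^k\to z^*$ a.s.*

The main theorem concerns means that need not converge.

**Theorem 2.2.** *Assume (2)–(4) and*
$$\|z^{k+1}-z^k\|=o(\sigma_k)\quad\text{a.s.}\tag{5}$$
*Then, with probability 1,*
$$\bar\zeta^k-\bar z^k\to0,\qquad\bar z^k-\Pi_Z(z^k)\to0,\qquad\bar\zeta^k-\Pi_Z(z^k)\to0.$$

**Remark 2.1.** The paper [4] also assumes $\sigma_k\to0$, which is not needed here. The moment condition of its Theorem 2.1 is
$$\sum_k\mathbf E\|h^k\|^p<\infty.\tag{6}$$
This sum equals $\mathbf E\sum_kg_k$, so (6) implies (4). Its Theorem 2.2 assumes instead
$$\sup_k\mathbf E\|\zeta^k-z^k\|^p<\infty,\qquad\sum_k\sigma_k^p<\infty,\tag{7}$$
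and the proof there begins by deducing (6) from (7). Our theorems apply whenever that deduction is valid, in particular for deterministic steps. They also apply to random steps if the expectation in (7) is taken conditionally on $\mathcal F_{k-1}$ and both conditions hold a.s., because $g_k=\sigma_k^p\,\mathbf E\{\|\zeta^k-z^k\|^p|\mathcal F_{k-1}\}$.

**Remark 2.2.** For random steps, (7) as written is not sufficient. Take $Z=R$ and $p=2$. Let $U$ be uniform on $[0,1)$, let $r_1,r_2,\dots$ be independent symmetric signs independent of $U$, and let $\mathcal F_k$ be generated by $U,r_1,\dots,r_k$. For $j\ge0$ the index $K_j=\lfloor2^j(1+U)\rfloor$ is uniform on the block $2^j\le k<2^{j+1}$. Set
$$(\sigma_k,\zeta^k)=(2^{-j/2},\,2^{j/2}r_k)\ \text{ if }k=K_j,\qquad(\sigma_k,\zeta^k)=(1/k,\,0)\ \text{ otherwise}.$$
Then $z^k=\bar z^k=0$ and $\mathbf E(\zeta^k)^2=1$. On every path $\sigma_k\to0$, $\sum\sigma_k=\infty$ and $\sum\sigma_k^2<4$. Thus (2), (5) and (7) hold. However, $\bar\zeta^{k+1}-(1-\sigma_k)\bar\zeta^k=\pm1$ at every $k=K_j$, so $\bar\zeta^k$ does not tend to $0$.

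**Remark 2.3.** The means $z^k$ may lie outside $Z$. The statement in [4] allows this too, but inequality (33) there bounds $\|\bar z^{k+1}-\Pi_Z(z^{k+1})\|$ in terms of $\|\bar z^k-z^k\|$, and so it can be iterated only for means in $Z$. The proof below covers the general case.

For completeness we also prove the Lyapunov-type theorem of [4]. Let $v_k\ge0$, $\sigma_k\ge0$, $w_k$ and $\gamma_k$ be real random variables. Consider the following conditions, the last two being required for every increasing sequence of indices $k_s$:
$$v_{k+1}\le v_k-\sigma_kw_k+\gamma_k;\tag{8}$$
$$\sigma_k\to0,\qquad\sum_k\sigma_k=\infty,\qquad\sum_k\gamma_k\ \text{converges};\tag{9}$$
$$\liminf_sv_{k_s}>0\ \Longrightarrow\ \liminf_sw_{k_s}>0;\tag{10}$$
$$\limsup_sv_{k_s}<\infty\ \Longrightarrow\ \limsup_s|w_{k_s}|<\infty.\tag{11}$$
Convergence of $\sum\gamma_k$ to a finite limit is the sense in which condition (24) of [4] is used in the proof given there.

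**Theorem 2.3.** *If almost every path satisfies (8)–(11), then $v_k\to0$ a.s.*

## 3 Applications

**Example 3.1. Tracking along a search path.** In the setting of Section 1, let $x^k$ be $\mathcal F_{k-1}$-measurable, and let $\theta^k$ be $\mathcal F_k$-measurable with conditional law $\mathbf P(x^k,\cdot)$. Suppose that $F$ is Lipschitz and that $\sup_x\int\|f(x,\theta)\|^p\,\mathbf P(x,d\theta)<\infty$. Choose steps satisfying (2), with $\sum\sigma_k^p<\infty$ and $\|x^{k+1}-x^k\|=o(\sigma_k)$ a.s. Then (4) and (5) hold, so
$$\bar\zeta^k-\Pi_Z(F(x^k))\to0\quad\text{a.s.}$$
When $Z=R^n$ and $f$ is a stochastic gradient, this is the gradient averaging of [4, Example 3.4]. When $f$ is scalar and $Z=[0,\infty)$, the estimator tracks the violation $\max\{0,F(x^k)\}$ of the constraint $F(x)\le0$. In that case the mean lies outside $Z$ whenever the constraint is slack.

**Example 3.2. Selective sampling.** Suppose that a rule based on $\mathcal F_{k-1}$ decides whether $\zeta^k$ is used, and that a.s. infinitely many observations are used. Put $\sigma_k=1/i$ if $\zeta^k$ is the $i$-th observation used, and $\sigma_k=0$ if it is skipped. For $Z=R^n$ the estimator is the arithmetic mean of the selected observations. If the conditional $p$-th moments of $\zeta^k-z^k$ are bounded, then (2) and (4) hold. If also $z^k\to z^*$ a.s., Corollary 2.1 shows that this mean converges to $z^*$ a.s.

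## 4 Proofs

We use two standard facts about the projection. It is nonexpansive, and a point $\pi\in Z$ equals $\Pi_Z(z)$ if and only if $\langle z-\pi,w-\pi\rangle\le0$ for all $w\in Z$. The first fact gives
$$\|T_k(x,u)-T_k(x',u')\|\le\|(1-\sigma_k)(x-x')+\sigma_k(u-u')\|.\tag{12}$$
Also, on any path satisfying (2), for numbers $u_k\ge0$,
$$u_{k+1}\le(1-\sigma_k)u_k+o(\sigma_k)\quad\Longrightarrow\quad u_k\to0.\tag{13}$$
Indeed, given $\delta>0$, we have $u_{k+1}-\delta\le(1-\sigma_k)(u_k-\delta)$ from some index $m$ on. Hence $u_k-\delta\le(u_m-\delta)\prod_{j=m}^{k-1}(1-\sigma_j)\to0$.

**Proof of Theorem 2.1.** Let $L=\limsup_k\|\bar\zeta^k-\bar z^k\|$.

*Step 1: restart.* Fix $N$, and for $k\ge N$ define
$$\xi^N=\bar z^N,\qquad\xi^{k+1}=T_k(\xi^k,\zeta^k),\qquad y^k=\xi^k-\bar z^k.$$
Then $y^N=0$ and $y^k$ is $\mathcal F_{k-1}$-measurable. By (12), $\|\bar\zeta^{k+1}-\xi^{k+1}\|\le(1-\sigma_k)\|\bar\zeta^k-\xi^k\|$. So $\bar\zeta^k-\xi^k\to0$ by (13), and
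$$L\le\sup_{k\ge N}\|y^k\|\quad\text{a.s.}\tag{14}$$

*Step 2: one increment.* By (12), $\|y^{k+1}\|\le\|a+h\|$, where $a=(1-\sigma_k)y^k$ and $h=h^k$. The function $t^{p/2}$ is concave and subadditive, so the parallelogram law gives
$$\|a+h\|^p+\|a-h\|^p\le2\big(\|a\|^2+\|h\|^2\big)^{p/2}\le2\|a\|^p+2\|h\|^p.$$
Take conditional expectations given $\mathcal F_{k-1}$. Since $\mathbf E\{h|\mathcal F_{k-1}\}=0$, Jensen's inequality gives $\mathbf E\{\|a-h\|^p|\mathcal F_{k-1}\}\ge\|a\|^p$. As $\|a\|\le\|y^k\|$, we obtain
$$\mathbf E\{\|y^{k+1}\|^p\,|\,\mathcal F_{k-1}\}\le\|y^k\|^p+2g_k.\tag{15}$$

*Step 3: first passage.* Fix $\delta,\rho>0$. Let $\tau\le\infty$ be the first $k\ge N$ at which $\|y^k\|>\delta$ or $g_N+\dots+g_k>\rho$. The event $\{\tau>k\}$ belongs to $\mathcal F_{k-1}$. On it $\|y^k\|\le\delta$ and $g_k\le\rho$, so all terms below are integrable. Since $y^N=0$, inequality (15) gives, for $m>N$,
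$$\mathbf E\|y^{\min(\tau,m)}\|^p=\mathbf E\sum_{k=N}^{m-1}\mathbf 1_{\tau>k}\big(\|y^{k+1}\|^p-\|y^k\|^p\big)\le2\,\mathbf E\sum_{k=N}^{m-1}\mathbf 1_{\tau>k}\,g_k\le2\rho.$$
Applying Chebyshev's inequality and letting $m\to\infty$, we see that the event $\{\tau<\infty,\ \|y^\tau\|>\delta\}$ has probability at most $2\rho/\delta^p$. By (14), this event occurs whenever $L>\delta$ and $\sum_{k\ge N}g_k\le\rho$. Therefore
$$\mathbf P\{L>\delta\}\le\frac{2\rho}{\delta^p}+\mathbf P\Big\{\sum_{k\ge N}g_k>\rho\Big\}.$$
The left side depends on neither $N$ nor $\rho$. Let $N\to\infty$, using (4), and then let $\rho\to0$. This gives $\mathbf P\{L>\delta\}=0$ for every $\delta>0$, so $L=0$ a.s.

The statement on arithmetic means is the case $Z=R^n$, $\sigma_k=1/k$. $\square$

**Proof of Theorem 2.2.** Put $\pi^k=\Pi_Z(z^k)$. The inequalities characterizing $\pi^k$ remain true when $z^k-\pi^k$ is multiplied by $\sigma_k\ge0$. Hence
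$$T_k(\pi^k,z^k)=\Pi_Z\big(\pi^k+\sigma_k(z^k-\pi^k)\big)=\pi^k.$$
By (12) and nonexpansiveness,
$$\|\bar z^{k+1}-\pi^{k+1}\|\le\|T_k(\bar z^k,z^k)-T_k(\pi^k,z^k)\|+\|\pi^k-\pi^{k+1}\|\le(1-\sigma_k)\|\bar z^k-\pi^k\|+\|z^{k+1}-z^k\|.$$
Now (5) and (13) give $\bar z^k-\pi^k\to0$ a.s. Theorem 2.1 supplies the other two limits. $\square$

**Proof of Corollary 2.1.** The function $d=\operatorname{dist}(\cdot,Z^*)$ is convex. Also $d(\Pi_Z(x))\le d(x)$, because $\Pi_Z$ is nonexpansive and fixes every point of $Z^*$. Thus $d(\bar z^{k+1})\le(1-\sigma_k)d(\bar z^k)+\sigma_kd(z^k)$. Apply (13) and Theorem 2.1. $\square$

**Proof of Theorem 2.3.** Fix a path satisfying (8)–(11) and a number $\delta>0$. Put $u_k=v_k+\sum_{j\ge k}\gamma_j$. Then $u_k-v_k\to0$ and $u_{k+1}\le u_k-\sigma_kw_k$.

Apply (10) to the indices with $u_k>\delta$ and (11) to the remaining ones; if either set is finite, ignore it. Since $\sigma_k\to0$, there is $c>0$ such that, for all large $k$, we have $w_k\ge c$ when $u_k>\delta$ and $\sigma_k|w_k|\le\delta$ when $u_k\le\delta$. For these $k$,
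$$u_{k+1}\le\max\{2\delta,\ u_k-c\sigma_k\}.$$
The sequence $u_k$ is bounded below and $\sum\sigma_k=\infty$. So $u_k\le2\delta$ for some such $k$, and then for all later $k$. Hence $\limsup_kv_k\le2\delta$, and $\delta$ is arbitrary. $\square$

**Remark 4.1.** The individual devices above are known; the contribution is their arrangement into a direct proof.

- Restarting a noise recursion from zero at a late time appears in Tsitsiklis's analysis of Q-learning [11].
- Inequality (15) is a one-step form of the von Bahr–Esseen inequality [1]. Its derivation from a Clarkson-type inequality [2] and convexity is folklore.
- Step 3 is Kolmogorov's first-passage argument, with the additional stopping used by Lenglart [6].
- Implication (13) is a standard lemma on numerical sequences; see Polyak [9].
- The recursion with a maximum in the proof of Theorem 2.3 follows the pattern of a lemma of Derman and Sacks [3].
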